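\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\win}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Stable Two-Sided Moment Matching for Linear Hybrid Systems\\ with One Additional State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-sided moment matching for exponentially stable linear hybrid systems whose inter-jump times are bounded above and away from zero. The signal generator and the filter have order $\nu$, their transition matrices are uniformly bounded in both directions of time, and their flows are observable and reachable, respectively. The known design, of order $\nu$, relies on several invertibility conditions, and its stability must be checked afterwards. We prove that a stable matching model of order $\nu+1$, with bounded time-varying coefficients and no feedthrough, exists without any of these conditions. Its decay rate can be prescribed, or its free response can be made to vanish after $\nu+1$ jumps. Within this class of models the order $\nu+1$ is optimal in the worst case, for every $\nu$ and already for one input and one output. We also show that the known design belongs to a family with $\nu^2$ free parameters. Periodic jumps and continuous-time systems are treated as special cases, and an example is solved in closed form.
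\end{abstract}

\section{Introduction}

The state of a \textit{hybrid system} follows a differential equation between certain instants and is reset by a map at those instants~\cite{GST}. Impacts, switched circuits and sampled controllers all lead to such models. When the state has large dimension, one would like a model with few states that behaves in the same way for a chosen class of signals.

Moment matching makes this requirement precise through steady-state responses~\cite{Astolfi}. In the \textit{direct} interconnection the system is driven by a signal generator, and in the \textit{swapped} interconnection it drives a filter. A \textit{two-sided} model reproduces both steady states. For continuous-time systems, with a generator and a filter of order $\nu$, such a model of order $\nu$ was given in~\cite{Ionescu} under an invertibility condition, see also~\cite{MaoSca} and the closely related Loewner framework~\cite{MayoAnt}. Interpolants of a stable system need not be stable, a difficulty with a long history~\cite{ByrLin,AntAnd}. For hybrid systems the direct interconnection was studied in~\cite{ScaAst}, and the swapped and two-sided problems by Niu, Scarciotti and Astolfi~\cite{NSA}.

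The two-sided theorem of~\cite[Section~5]{NSA} is our starting point. It provides a time-varying model of order $\nu$ under four conditions beyond the standing assumptions. The jump matrix of the system must be invertible. The product $\Upsilon\Pi$ of the solutions of two hybrid Sylvester equations must be invertible at all times. The jump matrices of the resulting model must be invertible. Finally, that model must turn out to be exponentially stable. The design has no parameter with which to enforce the last condition, on which the steady-state interpretation rests.

This paper removes all four conditions, at the price of one state. We keep only standing assumptions of~\cite{NSA}: the system is exponentially stable, the inter-jump times are bounded above and away from zero, and the generator and the filter are uniformly bounded in both directions of time, with observable and reachable flows. Models are time-varying and have no feedthrough, as in~\cite{NSA}, and their coefficients are bounded. In this setting we prove the following.
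\begin{itemize}
\item There is always a two-sided model of order $\nu+1$ with any prescribed decay rate, and one whose free response is zero after $\nu+1$ jumps (Theorem~\ref{thm:main}).
\item For every $\nu$ there is a single-input single-output system with no stable two-sided model of order at most $\nu$, although its jump matrix and $\Upsilon\Pi$ are invertible (Theorem~\ref{thm:lower}). The worst-case order is therefore exactly $\nu+1$.
\item The design of~\cite{NSA} corresponds to $K=0$ in a family of models of order $\nu$ indexed by a matrix $K\in\R^{\nu\times\nu}$ (Theorem~\ref{thm:family}). The family is never empty, and it can have stable members when the choice $K=0$ is not defined.
\end{itemize}

Several ingredients have precedents. Appending states to an interpolant without disturbing the interpolation conditions is the dynamic extension of Simard and Astolfi~\cite{SimAst}. It was used to impose structure in~\cite{SimCheMor} and to stabilise time-invariant interpolants in~\cite{SimMor}. Lemma~\ref{lem:ext} is a hybrid version of this device. In two-sided interpolation theory a coupling matrix is part of the data~\cite{BGR}, also in the time-varying case~\cite{BGK}, and our $K$ parameterises the analogous object. Shaping a gain between samples by means of a Gramian goes back to Kabamba's generalised hold functions~\cite{Kabamba}, and nullification by time-varying output feedback was studied in~\cite{ArtWei}. What we add is the use of $K$ to obtain uniform invertibility, a scalar extension that stabilises the resulting hybrid model, and the matching lower bound.

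Section~\ref{sec:prelim} fixes the setting and states the problem. Section~\ref{sec:family} describes the models of order $\nu$, Section~\ref{sec:main} constructs those of order $\nu+1$, and Section~\ref{sec:lower} proves optimality. Section~\ref{sec:periodic} deals with periodic jumps, Section~\ref{sec:example} contains an example, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.}
We write $I_\nu$ for the identity matrix, $e_1,\dots,e_\nu$ for its columns, $\sigma(A)$ for the spectrum of $A$, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Hybrid times are denoted by $\tau=(t,j)$ and $\vartheta=(s,i)$, and $\vartheta\preceq\tau$ means $s\le t$ and $i\le j$. An equation with a dot holds along flows. An equation with a superscript $+$ holds at jumps: the quantities marked with $+$ are evaluated at $\tau_j^+=(t_{j+1},j+1)$ and all others at $\tau_j^-=(t_{j+1},j)$. ``Bounded'' means bounded on the whole hybrid time domain.

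\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Systems and Standing Assumptions}

All systems evolve on $\Hd=\bigcup_{j\in\Z}[t_j,t_{j+1}]\times\{j\}$, where $t_0=0$.

\begin{assumption}\label{as:dwell}
There are constants $\underline\delta,\bar\delta$ such that $0<\underline\delta\le t_{j+1}-t_j\le\bar\delta$ for all $j\in\Z$.
\end{assumption}

The system to be reduced is
\begin{equation}\label{eq:plant}
\dot x=A_cx+B_cu_c,\qquad x^+=A_dx+B_du_d,\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $u_c,u_d\in\R^m$ and $y\in\R^p$. In the direct interconnection its inputs come from the generator
\begin{equation}\label{eq:gen}
\dot\omega=S\omega,\qquad \omega^+=J\omega,\qquad u_c=L_c\omega,\qquad u_d=L_d\omega .
\end{equation}
In the swapped interconnection its output drives the filter
\begin{equation}\label{eq:filt}
\dot\varpi=Q_c\varpi+R_cy,\qquad \varpi^+=Q_d\varpi+R_dy .
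\end{equation}
Here $\omega,\varpi\in\R^\nu$, and all matrices in \eqref{eq:plant}--\eqref{eq:filt} are real and constant. For invertible $J$ and $Q_d$, define $\Lambda$ and $\Omega$ on $\Hd$ by
\[
\dot\Lambda=S\Lambda,\quad \Lambda^+=J\Lambda,\qquad
\dot\Omega=Q_c\Omega,\quad \Omega^+=Q_d\Omega,\qquad \Lambda(0,0)=\Omega(0,0)=I_\nu .
\]

\begin{assumption}\label{as:data}
The matrices $J$ and $Q_d$ are invertible, and $\Lambda$, $\Lambda^{-1}$, $\Omega$, $\Omega^{-1}$ are bounded. The pair $(S,L_c)$ is observable and the pair $(Q_c,R_c)$ is reachable.
\end{assumption}

The boundedness requirement says that the free trajectories of \eqref{eq:gen} and \eqref{eq:filt} are bounded in both directions of time, uniformly in the initial time. This is the sense in which the corresponding hypothesis is used in the proofs of~\cite{NSA}. That paper also assumes that $(J,L_d)$ is observable and $(Q_d,R_d)$ is reachable, which we do not need.

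A \textit{model of order $r$} is a system
\begin{equation}\label{eq:model}
\dot\xi=F_c\xi+G_cu_c,\qquad \xi^+=F_d\xi+G_du_d,\qquad \psi=H\xi,
\end{equation}
with $\xi\in\R^r$ and $\psi\in\R^p$, whose coefficients are bounded functions on $\Hd$, continuous on each flow interval except possibly at finitely many interior points. Identities involving the coefficients are not required to hold at these points. Let $X(\tau,\vartheta)$, $\vartheta\preceq\tau$, be the transition matrix of \eqref{eq:model}. The model is \textit{exponentially stable with rate $\alpha>0$} if there is $c$ such that
\[
\|X(\tau,\vartheta)\|\le c\,e^{-\alpha(t-s)}\qquad\text{for all }\vartheta\preceq\tau .
\]
By Assumption~\ref{as:dwell}, measuring the decay in $t+j$ instead of $t$ would only change the constants. System \eqref{eq:plant} is itself a model of order $n$.

\begin{assumption}\label{as:stab}
System \eqref{eq:plant} is exponentially stable.
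\end{assumption}

\subsection{Moments}

The next lemma is essentially contained in~\cite[Sections 3 and 4]{NSA}. We include a proof because we need it for time-varying coefficients and singular jump matrices.

\begin{lemma}\label{lem:PY}
Suppose Assumptions~\ref{as:dwell} and~\ref{as:data} hold and \eqref{eq:model} is exponentially stable. Then each of the systems of equations
\begin{align}
\dot P&=F_cP-PS+G_cL_c, & P^+J&=F_dP+G_dL_d,\label{eq:P}\\
\dot Y&=Q_cY-YF_c-R_cH, & Y^+F_d&=Q_dY-R_dH\label{eq:Y}
\end{align}
has exactly one bounded solution on $\Hd$, with values in $\R^{r\times\nu}$ and $\R^{\nu\times r}$, respectively.
\end{lemma}

\begin{proof}
Define $P$ and $Y$ by
\begin{align*}
P(\tau)\Lambda(\tau)&=\int_{\vartheta\preceq\tau}X(\tau,\vartheta)G_c(\vartheta)L_c\Lambda(\vartheta)\,ds
+\sum_{i<j}X(\tau,\tau_i^+)G_d(\tau_i^-)L_d\Lambda(\tau_i^-),\\
\Omega(\tau)^{-1}Y(\tau)&=\int_{\vartheta\succeq\tau}\Omega(\vartheta)^{-1}R_cH(\vartheta)X(\vartheta,\tau)\,ds
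+\sum_{i\ge j}\Omega(\tau_i^+)^{-1}R_dH(\tau_i^-)X(\tau_i^-,\tau).
\end{align*}
The factor $X$ decays exponentially, the other factors are bounded, and the jumps are at least $\underline\delta$ apart. Hence the integrals and the series converge, and $P$ and $Y$ are bounded. Differentiating in $t$, and comparing the values at $\tau_j^-$ and $\tau_j^+$, gives \eqref{eq:P} and \eqref{eq:Y}.

If $E$ is the difference of two bounded solutions of \eqref{eq:P}, then $E(\tau)\Lambda(\tau)=X(\tau,\vartheta)E(\vartheta)\Lambda(\vartheta)$ for $\vartheta\preceq\tau$. Letting $s\to-\infty$ gives $E=0$. If $E$ is the difference of two bounded solutions of \eqref{eq:Y}, then $\Omega(\vartheta)^{-1}E(\vartheta)X(\vartheta,\tau)$ is constant in $\vartheta\succeq\tau$, along flows and across jumps. It tends to zero as $s\to+\infty$, so $E(\tau)=0$.
\end{proof}

Let $\Pi$ and $\Upsilon$ be the functions $P$ and $Y$ of system \eqref{eq:plant}. Following~\cite{NSA}, its \textit{moments} are
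\[
W=C\Pi,\qquad V_c=\Upsilon B_c,\qquad V_d=\Upsilon^+B_d .
\]
The functions $\Pi$, $\Upsilon$, $W$ and $V_c$ are analytic on each flow interval.

\begin{definition}\label{def:match}
A \textit{two-sided model} of \eqref{eq:plant} is an exponentially stable model \eqref{eq:model} whose functions $P$ and $Y$ satisfy
\begin{equation}\label{eq:match}
HP=W,\qquad YG_c=V_c,\qquad Y^+G_d=V_d .
\end{equation}
\end{definition}

Such a model reproduces both steady states~\cite{NSA}. In the direct interconnection $x-\Pi\omega$ and $\xi-P\omega$ are free responses, so $y-W\omega$ and $\psi-W\omega$ tend to zero. In the swapped interconnection, $\varpi+\Upsilon x$ for the system and $\varpi+Y\xi$ for the model both obey
\[
\dot d=Q_cd+V_cu_c,\qquad d^+=Q_dd+V_du_d .
\]
For zero initial states and exponentially decaying inputs, the difference between the two filter states therefore tends to zero.

Since $H$ and $G_c$ are bounded, \eqref{eq:match} gives $\|Wv\|\le c\|Pv\|$ and $\|v^\top V_c\|\le c\|v^\top Y\|$ for some $c$ and all $v\in\R^\nu$. By continuity these inequalities hold on all of $\Hd$. Every two-sided model thus satisfies
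\begin{equation}\label{eq:rank}
\rank P(\tau)\ge\rank W(\tau),\qquad \rank Y(\tau)\ge\rank V_c(\tau)\qquad\text{for all }\tau\in\Hd .
\end{equation}

\subsection{Problem Statement}

\begin{problem}\label{prob}
\textbf{(Stable Two-Sided Matching of Least Order).}
Given $\nu$, find the least $r$ such that every system \eqref{eq:plant} has a two-sided model of order at most $r$ whenever Assumptions~\ref{as:dwell}--\ref{as:stab} hold, and construct such a model.
\end{problem}

\section{A Family of Models of Order $\nu$}\label{sec:family}

We first ask how far the moments determine the product $YP$. The answer involves the \textit{coupling equation}
\begin{equation}\label{eq:coupling}
\dot\Phi=Q_c\Phi-\Phi S+V_cL_c-R_cW,\qquad
\Phi^+J=Q_d\Phi+V_dL_d-R_dW ,
\end{equation}
which was derived for $\Phi=\Upsilon\Pi$ in~\cite{NSA}. Unlike \eqref{eq:P} and \eqref{eq:Y}, it has many bounded solutions.

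\begin{lemma}\label{lem:coupling}
Suppose Assumptions~\ref{as:dwell}--\ref{as:stab} hold. The solutions of \eqref{eq:coupling} are the functions
\[
\Phi_K=\Upsilon\Pi+\Omega K\Lambda^{-1},\qquad K\in\R^{\nu\times\nu},
\]
and all of them are bounded. Every two-sided model, of any order, satisfies $YP=\Phi_K$ for some $K$. If $K=\kappa I_\nu$ with
\[
\kappa>\kappa_0:=\sup_{\Hd}\|\Omega^{-1}\Upsilon\Pi\Lambda\|,
\]
then $\Phi_K$ is invertible on $\Hd$ and its inverse is bounded.
\end{lemma}

\begin{proof}
Equations \eqref{eq:P} and \eqref{eq:Y} give
\begin{align*}
\tfrac{d}{dt}(YP)&=Q_cYP-YPS+YG_cL_c-R_cHP,\\
Y^+P^+J&=Y^+F_dP+Y^+G_dL_d=Q_dYP+Y^+G_dL_d-R_dHP .
\end{align*}
By \eqref{eq:match}, the product $YP$ of any two-sided model solves \eqref{eq:coupling}. In particular $\Upsilon\Pi$ does. A function $\Upsilon\Pi+E$ solves \eqref{eq:coupling} if and only if $\dot E=Q_cE-ES$ and $E^+J=Q_dE$, that is, if and only if $\Omega^{-1}E\Lambda$ is constant. Assumption~\ref{as:data} shows that $\Phi_K$ is bounded and $\kappa_0$ is finite. Finally, $\Phi_K=\Omega(K+\Omega^{-1}\Upsilon\Pi\Lambda)\Lambda^{-1}$. For $K=\kappa I_\nu$ the Neumann series gives $\|\Phi_K^{-1}\|\le\|\Lambda\|\,\|\Omega^{-1}\|/(\kappa-\kappa_0)$.
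\end{proof}

We call $K$ \textit{regular} if $\Phi_K$ has a bounded inverse on $\Hd$. By the lemma, regular matrices always exist. For regular $K$, let $\Sigma_K$ be the model of order $\nu$ with coefficients
\begin{equation}\label{eq:SigmaK}
\begin{gathered}
G_c^K=\Phi_K^{-1}V_c,\qquad G_d^K=(\Phi_K^+)^{-1}V_d,\\
F_c^K=S-G_c^KL_c,\qquad F_d^K=J-G_d^KL_d,\qquad H^K=W .
\end{gathered}
\end{equation}
With this notation \eqref{eq:coupling} reads
\begin{equation}\label{eq:PhiY}
\dot\Phi_K=Q_c\Phi_K-\Phi_KF_c^K-R_cW,\qquad \Phi_K^+F_d^K=Q_d\Phi_K-R_dW .
\end{equation}

\begin{theorem}\label{thm:family}
Suppose Assumptions~\ref{as:dwell}--\ref{as:stab} hold and $K$ is regular. If $\Sigma_K$ is exponentially stable, it is a two-sided model of \eqref{eq:plant}. Conversely, every two-sided model of order $\nu$ with $YP=\Phi_K$ is transformed into $\Sigma_K$ by a bounded change of coordinates with bounded inverse.
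\end{theorem}

\begin{proof}
For $\Sigma_K$, the function $P=I_\nu$ solves \eqref{eq:P}, and $Y=\Phi_K$ solves \eqref{eq:Y} by \eqref{eq:PhiY}. Both are bounded, so they are the functions of Lemma~\ref{lem:PY}, and \eqref{eq:match} follows from \eqref{eq:SigmaK}.

For the converse, note that $P$ is square and that $P^{-1}=\Phi_K^{-1}Y$ is bounded. In the coordinates $P^{-1}\xi$ the output matrix is $HP=W$, and the input matrices are $P^{-1}G_c=\Phi_K^{-1}YG_c=G_c^K$ and, likewise, $(P^+)^{-1}G_d=G_d^K$. By \eqref{eq:P}, the state matrices are $P^{-1}(F_cP-\dot P)=F_c^K$ and $(P^+)^{-1}F_dP=F_d^K$.
\end{proof}

\begin{remark}
If $K=0$ is regular, then $\Sigma_0$ is the first design of~\cite[Section~5]{NSA}, and the second design is the same model in the coordinates $\Phi_0\xi$. Theorem~\ref{thm:family} does not require any jump matrix of the system or of the model to be invertible. The parameter $K$ is absent from the time-invariant theory~\cite{Ionescu} because $YP$ is constant there, and this forces $K=0$ when the generator and the filter have disjoint spectra.
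\end{remark}

\section{Stable Matching with One Additional State}\label{sec:main}

Lemma~\ref{lem:coupling} disposes of the invertibility of $\Upsilon\Pi$, and we turn to stability. Throughout this section Assumptions~\ref{as:dwell}--\ref{as:stab} hold and a regular $K$ is fixed. We append a scalar state $z$ to $\Sigma_K$:
\begin{equation}\label{eq:ext}
\begin{aligned}
\dot\xi&=F_c^K\xi-\Phi_K^{-1}R_c\,hz+G_c^Ku_c, &\qquad \xi^+&=F_d^K\xi+G_d^Ku_d,\\
\dot z&=fz+g\,(u_c-L_c\xi), & z^+&=f_d\,z,\\
\psi&=W\xi+hz .
\end{aligned}
\end{equation}
The constant $f_d\in\R$ and the gains $f(\tau)\in\R$, $g(\tau)\in\R^{1\times m}$, $h(\tau)\in\R^{p\times1}$ are to be designed.

\begin{lemma}\label{lem:ext}
Let $f,g,h$ be bounded and continuous on each flow interval, with $h(\tau_j^-)=0$ for all $j$. If \eqref{eq:ext} is exponentially stable, it is a two-sided model of \eqref{eq:plant}, with $P=[I_\nu\ \ 0]^\top$ and $Y=[\Phi_K\ \ 0]$.
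\end{lemma}

\begin{proof}
The coefficients of \eqref{eq:ext} are $H=[W\ \ h]$ and
\[
F_c=\begin{bmatrix}F_c^K&-\Phi_K^{-1}R_ch\\-gL_c&f\end{bmatrix},\quad
G_c=\begin{bmatrix}G_c^K\\ g\end{bmatrix},\quad
F_d=\begin{bmatrix}F_d^K&0\\0&f_d\end{bmatrix},\quad
G_d=\begin{bmatrix}G_d^K\\0\end{bmatrix}.
\]
The stated $P$ satisfies $F_cP+G_cL_c=PS$ and $F_dP+G_dL_d=PJ$, so it solves \eqref{eq:P}. For the stated $Y$, the first $\nu$ columns of \eqref{eq:Y} are \eqref{eq:PhiY}. The last column reads $0=R_ch-R_ch$ along flows and $0=-R_dh(\tau_j^-)$ at jumps. Both functions are bounded and satisfy \eqref{eq:match}, and Lemma~\ref{lem:PY} completes the proof.
\end{proof}

It remains to stabilise \eqref{eq:ext}, so we set $u_c=u_d=0$. On the $j$-th flow interval let $Z_j(t)$ solve $\dot Z_j=F_c^KZ_j$ with $Z_j(t_j)=I_\nu$, and put
\[
\zeta=Z_j^{-1}\xi,\qquad \lambda_j=L_cZ_j,\qquad \beta_j=Z_j^{-1}\Phi_K^{-1}R_c .
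\]
The functions $Z_j$, $Z_j^{-1}$, $\lambda_j$ and $\beta_j$ are bounded uniformly in $j$, and the free flow of \eqref{eq:ext} becomes
\begin{equation}\label{eq:free}
\dot\zeta=-\beta_jhz,\qquad \dot z=fz-g\lambda_j\zeta .
\end{equation}
Given an integer $N\ge1$, divide each interval $[t_j,t_j+\underline\delta]$ into $N$ \textit{windows} of length $\ell=\underline\delta/N$. Fix a smooth function $w$ on $\R$ that is positive on $(0,1)$ and zero elsewhere. For a window $\win=[t',t'+\ell]$ in the $j$-th flow interval, set $w_\win(t)=w((t-t')/\ell)$ and
\[
\mathcal O_\win=\int_\win w_\win\lambda_j^\top\lambda_j\,dt,\qquad
\mathcal R_\win=\int_\win w_\win\beta_j\beta_j^\top\,dt .
\]
The next lemma shows that these Gramians inherit positivity from the generator and from the filter, whatever the system \eqref{eq:plant} is. It rests on the classical fact that bounded output injection preserves uniform observability.

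\begin{lemma}\label{lem:gram}
For every $N$ there is $\mu>0$ such that $\mathcal O_\win\ge\mu I_\nu$ and $\mathcal R_\win\ge\mu I_\nu$ for all windows $\win$ in all flow intervals.
\end{lemma}

\begin{proof}
Let $(A_0,C_0)$ be a constant observable pair, let $\|D(t)\|\le\bar D$, and let $\chi$ solve
\begin{equation}\label{eq:inj}
\dot\chi=A_0\chi+D(t)C_0\chi
\end{equation}
on $[t_j,t_j+\underline\delta]$. Below, $c_1,\dots,c_4$ are positive constants that depend only on $A_0$, $C_0$, $\bar D$, $\underline\delta$, $N$ and $w$. Let $\win'$ be the middle half of a window $\win$, with left end point $t_*$. Variation of constants gives
\[
C_0e^{A_0(t-t_*)}\chi(t_*)=C_0\chi(t)-\int_{t_*}^tC_0e^{A_0(t-s)}D(s)\,C_0\chi(s)\,ds .
\]
In $L^2(\win')$, the left-hand side has norm at least $c_1\|\chi(t_*)\|$ by observability, and the right-hand side has norm at most $c_2\|C_0\chi\|_{L^2(\win')}$. Gr\"onwall's inequality gives $\|\chi(t_*)\|\ge c_3\|\chi(t_j)\|$. As $w_\win$ is bounded away from zero on $\win'$, we obtain
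\begin{equation}\label{eq:obsineq}
\int_\win w_\win\|C_0\chi\|^2dt\ge c_4\|\chi(t_j)\|^2 .
\end{equation}

Let $v\in\R^\nu$. The function $\chi=Z_jv$ solves \eqref{eq:inj} with $(A_0,C_0)=(S,L_c)$ and $D=-G_c^K$. Thus \eqref{eq:obsineq} reads $v^\top\mathcal O_\win v\ge c_4\|v\|^2$. Next, \eqref{eq:PhiY} gives
\[
\tfrac{d}{dt}(\Phi_KZ_j)=(Q_c-R_cW\Phi_K^{-1})\,\Phi_KZ_j .
\]
Hence $\chi=(\Phi_KZ_j)^{-\top}v$ solves \eqref{eq:inj} with the observable pair $(A_0,C_0)=(-Q_c^\top,R_c^\top)$ and the bounded function $D=(W\Phi_K^{-1})^\top$. Here $C_0\chi=\beta_j^\top v$ and $\|\chi(t_j)\|\ge\|v\|/\sup_\Hd\|\Phi_K\|$, so \eqref{eq:obsineq} gives the bound on $\mathcal R_\win$.
\end{proof}

Each window can now be used to carry out one elementary operation on $(\zeta,z)$.

\begin{lemma}\label{lem:ops}
Let $a\in\R^\nu$ and $\rho>0$. On any window, the gains $f,g,h$ can be chosen so that the transition map of \eqref{eq:free} across the window is any one of
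\[
\mathsf A(a):(\zeta,z)\mapsto(\zeta,\,z+a^\top\zeta),\qquad
\mathsf B(a):(\zeta,z)\mapsto(\zeta+az,\,z),\qquad
\mathsf D(\rho):(\zeta,z)\mapsto(\zeta,\,\rho z).
\]
The gains are smooth and vanish to infinite order at the ends of the window. For fixed $N$, $\|a\|$ and $\rho$, they are bounded uniformly over all windows.
\end{lemma}

\begin{proof}
Take, respectively,
\[
g=-w_\win\,a^\top\mathcal O_\win^{-1}\lambda_j^\top,\qquad
h=-w_\win\,\beta_j^\top\mathcal R_\win^{-1}a,\qquad
f=\frac{w_\win\ln\rho}{\int_\win w_\win\,dt},
\]
and set the other two gains to zero. In the first case $\zeta$ is constant and $z$ increases by $a^\top\mathcal O_\win^{-1}\mathcal O_\win\zeta$. In the second case $z$ is constant and $\zeta$ increases by $\mathcal R_\win\mathcal R_\win^{-1}az$. In the third case $\zeta$ is constant and $\int_\win f\,dt=\ln\rho$. The bounds follow from Lemma~\ref{lem:gram}.
\end{proof}

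We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:dwell}--\ref{as:stab} hold, and let $K$ be any regular matrix, for instance $K=(\kappa_0+1)I_\nu$.
\begin{itemize}
\item[(i)] For every $\alpha>0$ there are gains $f,g,h$ such that \eqref{eq:ext}, with $f_d=1$, is a two-sided model of \eqref{eq:plant} and is exponentially stable with rate $\alpha$.
\item[(ii)] There are gains $f,g,h$ such that \eqref{eq:ext}, with $f_d=0$, is a two-sided model of \eqref{eq:plant} whose free response, from any initial time and state, is zero after $\nu+1$ jumps.
\end{itemize}
Both models have order $\nu+1$, and their coefficients are bounded and smooth on each flow interval. They are of reduced order if $\nu+1<n$.
\end{theorem}

\begin{proof}
The gains are taken from Lemma~\ref{lem:ops} on the windows and are zero elsewhere. In particular $h(\tau_j^-)=0$, and by Lemma~\ref{lem:ext} it suffices to prove boundedness of the gains and the stability claims. Let
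\[
M_j=F_d^K(\tau_j^-)Z_j(t_{j+1}),\qquad \bar M=\max\Big\{1,\ \sup_j\|M_j\|\Big\}<\infty .
\]
These quantities do not depend on $f,g,h$. Since $\zeta=\xi$ at $(t_j,j)$, the transition matrix of \eqref{eq:ext} from $(t_j,j)$ to $(t_{j+1},j+1)$ is $\diag(M_j,f_d)$ times the composition of the operations carried out in the $j$-th flow interval.

(i) Let $\varepsilon=e^{-\alpha\bar\delta}/\bar M$ and $N=4\nu+1$. For $k=1,\dots,\nu$, apply in turn
\[
\mathsf A(e_k),\qquad \mathsf B\big((\varepsilon-1)e_k\big),\qquad
\mathsf A(-\varepsilon^{-1}e_k),\qquad \mathsf B\big(\varepsilon(1-\varepsilon)e_k\big).
\]
These four operations change only the pair $(\zeta_k,z)$, as follows:
\begin{align*}
(\zeta_k,z)&\mapsto(\zeta_k,\ z+\zeta_k)\mapsto\big(\varepsilon\zeta_k+(\varepsilon-1)z,\ z+\zeta_k\big)\\
&\mapsto\big(\varepsilon\zeta_k+(\varepsilon-1)z,\ z/\varepsilon\big)\mapsto(\varepsilon\zeta_k,\ z/\varepsilon).
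\end{align*}
After $4\nu$ windows the state is $(\varepsilon\zeta,\varepsilon^{-\nu}z)$. In the last window apply $\mathsf D(\varepsilon^{\nu+1})$, so that the composition is $\varepsilon I_{\nu+1}$. The same list of operations is used for every $j$, hence the gains are bounded. The transition matrix from $(t_j,j)$ to $(t_{j+1},j+1)$ is $\varepsilon\diag(M_j,1)$, and its norm is at most $e^{-\alpha\bar\delta}\le e^{-\alpha(t_{j+1}-t_j)}$. A general transition matrix is a product of such factors and of at most two uniformly bounded factors, each covering a time of at most $\bar\delta$. This is exponential stability with rate $\alpha$.

(ii) Let $\mathcal P=[e_2,\dots,e_\nu,e_1]$, with $\mathcal P=1$ if $\nu=1$. There are orthogonal matrices $U_j$, $j\in\Z$, such that every
\[
\Delta_j=U_{j+1}^\top M_jU_j\mathcal P
\]
is upper triangular. Indeed, set $U_0=I_\nu$. For $j\ge0$ obtain $U_{j+1}$ from a QR factorisation $M_jU_j\mathcal P=U_{j+1}\Delta_j$. For $j<0$ obtain $U_j$ from an RQ factorisation $U_{j+1}^\top M_j=\Delta_j(U_j\mathcal P)^\top$. These factorisations exist also when $M_j$ is singular.

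Take $N=2$ and $a_j=U_je_1$. In the $j$-th flow interval apply $\mathsf A(a_j)$ and then $\mathsf B(-a_j)$. The gains are bounded because $\|a_j\|=1$. As $f_d=0$, we have $z=0$ after every jump. Starting from $z=0$ at $(t_j,j)$, the state $\xi$ is mapped to $M_j(I_\nu-a_ja_j^\top)\xi$ at $(t_{j+1},j+1)$. Now
\[
U_{j+1}^\top M_j(I_\nu-a_ja_j^\top)U_j=\Delta_j\,\mathcal P^\top(I_\nu-e_1e_1^\top),
\]
and $\mathcal P^\top(I_\nu-e_1e_1^\top)$ sends $e_1$ to $0$ and $e_{k+1}$ to $e_k$. The displayed matrix is therefore strictly upper triangular, and a product of $\nu$ such matrices is zero. So the first jump annihilates $z$, and the whole state is zero after $\nu$ more jumps. Across at most $\nu$ jumps the elapsed time is at most $(\nu+1)\bar\delta$ and the transition matrix is uniformly bounded. Hence the model is exponentially stable.
\end{proof}

\begin{remark}
In the direct interconnection, the model of part (ii) satisfies $\psi=W\omega$ exactly after $\nu+1$ jumps, because $(\xi-\omega,z)$ is a free response. Part (i) has other advantages. It needs no reset of $z$ and it preserves periodicity, and both facts are used in Section~\ref{sec:periodic}.
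\end{remark}

\begin{remark}
Once $\Upsilon\Pi$ and the moments are known, the construction involves no matrix of size $n$. As in~\cite{NSA}, computing $\Upsilon$ requires the future jump times. The gains and the overshoot constant may be large, in particular when $\alpha$ is large, and we make no claim about the approximation error outside the two interconnections.
\end{remark}

\section{Optimality of the Order}\label{sec:lower}

We now show that the additional state cannot be saved in general. A count of poles and zeros is not enough for this, since the competing models are time-varying and their product $YP$ may be any $\Phi_K$, regular or not.

\begin{theorem}\label{thm:lower}
For all integers $n>\nu\ge1$ there are a periodic hybrid time domain, a system \eqref{eq:plant} of order $n$ with $m=p=1$, a generator and a filter with the following properties.
\begin{itemize}
\item[(i)] Assumptions~\ref{as:dwell}--\ref{as:stab} hold, $(J,L_d)$ is observable, $(Q_d,R_d)$ is reachable, $A_d$ is invertible, and $\Upsilon\Pi$ is constant and invertible.
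\item[(ii)] Every two-sided model has order at least $\nu+1$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: the data.} Let $t_j=jT$ with $T=\frac12\ln2$. The set $\Gamma=\{s\in\mathbb C:|se^{sT}|=1\}$ contains $-2$, $-4$, and the non-real points $a\pm\mathrm i\sqrt{2^{-a}-a^2}$ with $-1<a<0$. It contains neither $0$ nor $-1$. We can therefore choose real $\nu\times\nu$ matrices $S$ and $Q$ with simple eigenvalues in $\Gamma$ and disjoint spectra. Choose a row $L$ and a column $R$ such that $(S,L)$ is observable and $(Q,R)$ is reachable. Let $(A,B,C)$ be a minimal realisation, necessarily of order $n$, of
\[
\mathcal G(s)=\frac{\det(sI_\nu-S)}{(s+1)^n}.
\]
We use the same matrices for flows and jumps:
\[
A_c=A_d=A,\quad B_c=B_d=B,\quad J=S,\quad L_c=L_d=L,\quad Q_c=Q_d=Q,\quad R_c=R_d=R .
\]
The matrices $Se^{ST}$ and $Qe^{QT}$ are diagonalisable with eigenvalues of modulus one, and the only eigenvalue of $Ae^{AT}$ is $-2^{-1/2}$. This gives all of (i) except the claim about $\Upsilon\Pi$.

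The constant solutions of $\Pi S=A\Pi+BL$ and $Q\Upsilon=\Upsilon A+RC$ satisfy both the flow and the jump equations in \eqref{eq:P} and \eqref{eq:Y}. They are thus the functions $\Pi$ and $\Upsilon$ of the system. If $Sv=sv$, then $C\Pi v=\mathcal G(s)Lv=0$, so $W=0$. If $v\ne0$ and $v^\top Q=qv^\top$, then $v^\top\Upsilon B=\mathcal G(q)\,v^\top R\ne0$, so $(Q,V_c)$ is reachable by the Hautus test.

\textit{Step 2: for every $K$, the matrix $\Phi_K$ is singular at only finitely many points of each flow interval.} Fix $K$ and $j$, and put $\Psi(t)=e^{-Qt}\Phi_K(t,j)e^{St}$. Since $W=0$, equation \eqref{eq:coupling} gives
\[
\dot\Psi(t)=b(t)\,l(t),\qquad b(t)=e^{-Qt}V_c\in\R^{\nu\times1},\qquad l(t)=Le^{St}\in\R^{1\times\nu}.
\]
Thus $\Psi$ extends to an entire function, and it suffices to exclude $\det\Psi\equiv0$.

Suppose that $\det\Psi\equiv0$. On some open interval $\Psi$ has constant rank less than $\nu$. After shrinking the interval, there are smooth matrix functions $E_1$ and $E_2$ whose columns are bases of $\ker\Psi$ and $\ker\Psi^\top$, respectively. Differentiating $\Psi E_1=0$ gives
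\begin{equation}\label{eq:ker}
b\,lE_1+\Psi\dot E_1=0 .
\end{equation}
Multiplying on the left by $E_2^\top$ yields $(E_2^\top b)(lE_1)=0$. This is the product of a column and a row, so at each time one of the two factors is zero. By continuity, one of them vanishes on an open subinterval.

Assume that $lE_1=0$ there. Then \eqref{eq:ker} gives $\Psi\dot E_1=0$, so $\dot E_1=E_1\Theta$ for a continuous square matrix $\Theta$. It follows that the column space of $E_1$ is constant. A nonzero vector $v$ in this space satisfies $Le^{St}v=0$ on an interval, contrary to the observability of $(S,L)$. If instead $E_2^\top b=0$ on a subinterval, the same argument applied to $\Psi^\top$ gives $v\ne0$ with $v^\top e^{-Qt}V_c=0$ on an interval, contrary to the reachability of $(Q,V_c)$. This proves Step 2. The case $K=0$ shows that the constant matrix $\Upsilon\Pi$ is invertible, which completes (i).

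\textit{Step 3: the lower bound.} Suppose that there is a two-sided model of order $r\le\nu$. By Lemma~\ref{lem:coupling} and Step 2, $YP$ is invertible outside a finite subset of each flow interval. Hence $r=\nu$, and $P$ is invertible outside that subset. From $HP=W=0$ we get $H=0$ at all but finitely many points of each flow interval. Since $H$ is continuous at the end points, also $H(\tau_j^-)=0$ for all $j$. The zero function then solves \eqref{eq:Y}, so $Y=0$ by Lemma~\ref{lem:PY}. This contradicts the invertibility of $YP$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together solve Problem~\ref{prob}: the least order is $r=\nu+1$ for every $\nu\ge1$.

\section{Periodic Jumps and Continuous-Time Systems}\label{sec:periodic}

In this section $t_j=jT$ for some $T>0$. For an integer $k\ge1$, a function on $\Hd$ is called \textit{$kT$-periodic} if it is invariant under $(t,j)\mapsto(t+kT,j+k)$. By the uniqueness in Lemma~\ref{lem:PY}, an exponentially stable $T$-periodic model has $T$-periodic $P$ and $Y$. In particular, $\Pi$, $\Upsilon$ and the moments are $T$-periodic. We write $\mathcal J=Je^{ST}$ and $\mathcal Q=Q_de^{Q_cT}$.

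\begin{corollary}\label{cor:per}
Suppose Assumptions~\ref{as:data} and~\ref{as:stab} hold. If $K$ is regular and $\mathcal Q^kK=K\mathcal J^k$, then the model of Theorem~\ref{thm:main}(i) is $kT$-periodic. In particular, if $\Upsilon\Pi$ is invertible on $\Hd$, there is a $T$-periodic two-sided model of order $\nu+1$ with any prescribed decay rate.
\end{corollary}

\begin{proof}
A shift by $k$ periods multiplies $\Omega$ and $\Lambda$ on the right by $\mathcal Q^k$ and $\mathcal J^k$, respectively. Hence $\Phi_K$ and $\Sigma_K$ are $kT$-periodic. On each flow interval the gains are computed, by a rule independent of $j$, from the restrictions of $\Phi_K$ and $F_c^K$ to that interval. They are therefore $kT$-periodic too. If $\Upsilon\Pi$ is invertible, then $K=0$ is regular by periodicity and compactness.
\end{proof}

When $\Upsilon\Pi$ loses rank, insisting on the period $T$ can be expensive.

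\begin{proposition}\label{prop:per}
Suppose Assumptions~\ref{as:data} and~\ref{as:stab} hold and $\sigma(\mathcal Q)\cap\sigma(\mathcal J)=\emptyset$. Then the order $r$ of any $T$-periodic two-sided model satisfies
\[
r\ge\rank W(\tau)+\rank V_c(\tau)-\rank\big(\Upsilon(\tau)\Pi(\tau)\big)\qquad\text{for all }\tau\in\Hd .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:coupling}, $YP-\Upsilon\Pi=\Omega K\Lambda^{-1}$ for some $K$. This function is $T$-periodic, so $\mathcal QK=K\mathcal J$ and hence $K=0$. Sylvester's inequality gives $\rank(\Upsilon\Pi)\ge\rank Y+\rank P-r$, and the claim follows from \eqref{eq:rank}.
\end{proof}

In Section~\ref{sec:example} this bound equals $2\nu$. Since no observability or reachability was assumed for the jumps, our results also cover the classical problem without jumps.

\begin{corollary}\label{cor:ct}
Consider $\dot x=Ax+Bu$, $y=Cx$, with $A$ Hurwitz. Let $S,Q\in\R^{\nu\times\nu}$ be diagonalisable with eigenvalues on the imaginary axis, let $(S,L)$ be observable, and let $(Q,R)$ be reachable. For every $\alpha>0$ there is a continuous-time model of order $\nu+1$, with smooth and bounded time-varying coefficients, that is exponentially stable with rate $\alpha$ and matches the moments $C\Pi$ at $(S,L)$ and $\Upsilon B$ at $(Q,R)$ in the sense of \eqref{eq:match}.
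\end{corollary}

\begin{proof}
Insert trivial jumps at the integers, with $A_d=I_n$, $J=Q_d=I_\nu$, $B_d=0$, $L_d=0$ and $R_d=0$. Assumptions~\ref{as:dwell}--\ref{as:stab} hold, and $\Pi$ and $\Upsilon$ are the constant solutions of the usual Sylvester equations. As $V_d=0$ and $f_d=1$, the jump map of the model of Theorem~\ref{thm:main}(i) is the identity. Its coefficients are smooth on $\R$, because $\Phi_K=\Upsilon\Pi+e^{Qt}Ke^{-St}$ and the gains vanish to infinite order at the ends of the windows.
\end{proof}

\begin{remark}
Corollary~\ref{cor:ct} fails for time-invariant models. Let $m=p=1$, let $\nu\ge4$ be even, and let $\sigma(S)\cup\sigma(Q)$ consist of $\nu$ distinct conjugate pairs of nonzero imaginary numbers. Take a stable system whose transfer function vanishes at all of these pairs except one. A matching time-invariant model has a nonzero, strictly proper transfer function with at least $2\nu-2$ zeros. Its order is thus at least $2\nu-1>\nu+1$.
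\end{remark}

\section{An Example in Closed Form}\label{sec:example}

Let $\nu=m=p=1$ and $t_j=j$. For the generator and the filter take
\[
S=Q_c=0,\qquad J=1,\qquad Q_d=-1,\qquad L_c=L_d=R_c=1,\qquad R_d=\tfrac12 ,
\]
so that $\Lambda=1$ and $\Omega=(-1)^j$. For a parameter $\gamma>-1$, $\gamma\ne1$, consider the system
\[
A_c=0,\qquad A_d=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
B_c=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad B_d=0,\qquad C=\begin{bmatrix}0&2&2\gamma\end{bmatrix}.
\]
It is exponentially stable because $A_d$ is nilpotent. With $\theta=t-j\in[0,1]$, substitution in \eqref{eq:P} and \eqref{eq:Y} confirms that
\[
\Pi=\begin{bmatrix}\theta&1&1\end{bmatrix}^\top,\qquad
\Upsilon=\begin{bmatrix}\gamma-1&\ 1-\gamma-2\theta&\ \gamma-2\gamma\theta\end{bmatrix}.
\]
Therefore
\[
W=2+2\gamma,\qquad V_c=\gamma-1,\qquad V_d=0,\qquad \Upsilon\Pi=1-(3+\gamma)\theta .
\]
The matrix $A_d$ is singular and $\Upsilon\Pi$ vanishes in every flow interval, so the design of~\cite{NSA} is not defined.

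The function $\Phi_K=1-(3+\gamma)\theta+(-1)^jK$ has no zeros exactly when $|K|>2+\gamma$, and these are the regular values of $K$. The model $\Sigma_K$ is
\[
\dot\xi=\frac{1-\gamma}{\Phi_K}\,(\xi-u_c),\qquad \xi^+=\xi,\qquad \psi=(2+2\gamma)\,\xi .
\]
Since $\dot\Phi_K=-(3+\gamma)$, over two consecutive flow intervals its free response is multiplied by
\[
\left(\frac{K^2-1}{K^2-(2+\gamma)^2}\right)^{\frac{1-\gamma}{3+\gamma}},
\]
and the base of this power exceeds one. There are two cases.

If $\gamma>1$, every regular $K$ gives a two-sided model of order one. The parameter $K$ alone solves the problem.

If $-1<\gamma<1$, every $\Sigma_K$ is unstable. By \eqref{eq:rank}, a two-sided model of order one would have $YP\ne0$ everywhere. Its $K$ would then be regular, and by Theorem~\ref{thm:family} the model would be equivalent to $\Sigma_K$, which is impossible. The least order is thus two, and Theorem~\ref{thm:main} attains it. So the need for the additional state is not tied to the vanishing moment used in Theorem~\ref{thm:lower}.

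Finally, take $\nu$ decoupled copies of the system, the generator and the filter. Then $W$ and $V_c$ have rank $\nu$, the product $\Upsilon\Pi$ is zero at $\theta=1/(3+\gamma)$, and $\mathcal J=I_\nu=-\mathcal Q$. By Proposition~\ref{prop:per}, every two-sided model of period $1$ has order at least $2\nu$. By Corollary~\ref{cor:per}, there is one of period $2$ and order $\nu+1$.

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:dwell}--\ref{as:stab}, two-sided moment matching for linear hybrid systems always has a stable time-varying solution of order $\nu+1$. Among models with bounded coefficients and no feedthrough, no smaller order works for all systems. The free constant of the coupling equation removes the invertibility condition on $\Upsilon\Pi$, and one additional state provides any decay rate or a finite settling time. We have not addressed how to choose $K$ and the gains so as to keep the approximation error small for general inputs, nor how to decide efficiently whether some $\Sigma_K$ is stable.

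\begin{thebibliography}{99}

\bibitem{GST} R. Goebel, R. G. Sanfelice and A. R. Teel, \textit{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}, Princeton University Press, 2012.

\bibitem{Astolfi} A. Astolfi, Model reduction by moment matching for linear and nonlinear systems, \textit{IEEE Trans. Automat. Control} 55 (2010), 2321--2336.

\bibitem{Ionescu} T. C. Ionescu, Two-sided time-domain moment matching for linear systems, \textit{IEEE Trans. Automat. Control} 61 (2016).

\bibitem{MaoSca} J. Mao and G. Scarciotti, Data-driven model reduction by two-sided moment matching, arXiv:2212.08589.

\bibitem{MayoAnt} A. J. Mayo and A. C. Antoulas, A framework for the solution of the generalized realization problem, \textit{Linear Algebra Appl.} 425 (2007), 634--662.

\bibitem{ByrLin} C. I. Byrnes and A. Lindquist, The stability and instability of partial realizations, \textit{Systems Control Lett.} 2 (1982).

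\bibitem{AntAnd} A. C. Antoulas and B. D. O. Anderson, On the problem of stable rational interpolation, \textit{Linear Algebra Appl.} 122--124 (1989), 301--329.

\bibitem{ScaAst} G. Scarciotti and A. Astolfi, Model reduction for hybrid systems with state-dependent jumps, \textit{IFAC-PapersOnLine} 49(18) (2016), 850--855.

\bibitem{NSA} Z. Niu, G. Scarciotti and A. Astolfi, Interconnection-based model reduction for linear hybrid systems, arXiv:2601.16149, 2026.

\bibitem{SimAst} J. D. Simard and A. Astolfi, On the construction and parameterization of interpolants in the Loewner framework, \textit{Automatica} 159 (2024).

\bibitem{SimCheMor} J. D. Simard, X. Cheng and A. Moreschini, Interpolants with second-order structure in the Loewner framework, \textit{Proc. 22nd IFAC World Congress}, 2023, 4278--4283.

\bibitem{SimMor} J. D. Simard and A. Moreschini, Enforcing stability of linear interpolants in the Loewner framework, \textit{IEEE Control Systems Lett.} 7 (2023).

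\bibitem{BGR} J. A. Ball, I. Gohberg and L. Rodman, \textit{Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.

\bibitem{BGK} J. A. Ball, I. Gohberg and M. A. Kaashoek, The time-varying two-sided Nudelman interpolation problem and its solution, in \textit{Challenges of a Generalized System Theory}, North-Holland, 1993.

\bibitem{Kabamba} P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, \textit{IEEE Trans. Automat. Control} 32 (1987), 772--783.

\bibitem{ArtWei} Z. Artstein and G. Weiss, State nullification by memoryless output feedback, \textit{Math. Control Signals Systems} 17 (2005), 38--56.

\end{thebibliography}

\end{document}
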